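\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{med}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks[3]
\begin{document}

\begin{frontmatter}
\title{Volatility estimation from high-frequency order prices when some quotes are manipulated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under one-sided microstructure noise, volatility can be estimated at fast rates from the few lowest ask quotes. We ask how many quotes a trader has to alter in order to spoil these rates for every estimator. If $m$ out of $n$ quotes may be replaced in a non-anticipating way, the critical numbers are, up to logarithms, $n^{1/3}$ for integrated volatility and $n^{1/6}$ for a spot volatility of regularity $1/2$. Above them the minimax rates are $(m/n)^{1/2}$ and $(m/n)^{1/5}$. For integrated volatility we determine the exact local asymptotic minimax risk. It is attained by an on-line estimator which follows local order statistics at constant speed and averages its own tracking error. A stable limit theorem yields confidence intervals which are valid under every such manipulation.
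\end{abstract}

\begin{keyword}
adversarial contamination\sep bounded-velocity follower\sep limit order book\sep minimax constant\sep volatility estimation
\end{keyword}
\end{frontmatter}

\section{Introduction\label{sec:1}}
Best ask quotes from a limit order book can be described as an efficient log-price, which is a semimartingale, plus non-negative noise. The sharp lower edge of this noise is informative. It was shown in \cite{BJR} that $n$ quotes determine the integrated volatility at the optimal rate $n^{-1/3}$, whereas Gaussian noise only permits $n^{-1/4}$, see \cite{GJ}. For a spot volatility of regularity $\alpha$, Bibinger \cite{B} obtained stable central limit theorems at rates arbitrarily close to $n^{-2\alpha/(6\alpha+3)}$. The theory has since been extended to jump tests in \cite{BHR} and to inference on a tail parameter of the noise in \cite{BGJ}.

The volatility estimators of \cite{BJR} and \cite{B} use a single quote per block, the local minimum. For $\alpha=1/2$, the spot estimate in \cite{B} rests on fewer than $n^{1/3}$ quotes. Yet limit orders can be placed and withdrawn at little cost, and the economic argument in \cite{B} only claims that ask prices exceed the efficient price ``in most cases''. It is clear that a trader who controls one quote per block controls these estimators. It is less clear whether this is a defect of local minima or the price of the fast rates. We therefore ask how well \emph{any} estimator can perform when a trader who sees the past and the present may alter $m$ of the $n$ quotes.

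For an i.i.d.\ Gaussian sample, $m$ replaced values cause an error of order $m/n$ in the scale. Here the damage is much larger. We find the minimax rates
\[
\Big(\frac mn\Big)^{1/2}\quad\text{for integrated volatility},\qquad \Big(\frac mn\Big)^{2\alpha/(4\alpha+3)}\quad\text{for spot volatility},
\]
as soon as these exceed the rates without manipulation by a power of $\log n$. In particular, slightly more than $n^{1/6}$ cancelled quotes rule out the rate $n^{-1/6}$ for $\alpha=1/2$. Our main result is an exact asymptotic solution for integrated volatility. With $\eta$ the noise density at the boundary, the minimax probability of a one-sided error larger than $r\sqrt{m/n}$ converges to
\[
\Phi\bigg(-\frac{\eta r^2}{8\,(2\int_0^1\sigma_t^6\,dt)^{1/2}}\bigg),
\]
where $\Phi$ is the standard normal distribution function.

The optimal estimator is not a sum of squared differences. We let a curve move at a fixed speed towards a local average of low order statistics. Its distance from the price is approximately Laplace distributed, with a scale proportional to $\sigma_t^2$, and we average this distance. By It\^o's formula the average is centred for every volatility process, and the fixed speed limits the influence of each quote. The least favourable manipulation is driven by the same Laplace diffusion, which is why the two bounds meet.

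We are not aware of earlier minimax results for manipulated quotes. The closest work is the truncated estimator in Section 3 of \cite{BJR}, which is shown to withstand the model violations caused by finitely many jumps. Under regular noise, outlier-robust estimators based on quantiles and on block-wise M-estimators were studied in \cite{COP} and \cite{MZ}. Our model is an on-line version of the strong contamination model of robust statistics, see \cite{DK}, and our risk criterion is that of Huber \cite{H}. Tracking a Brownian motion at bounded speed is a classical control problem, see \cite{BSW}. The idea that a small adapted displacement of a price turns it into a martingale with a different volatility is known from Kusuoka's work \cite{K} on transaction costs.

Section \ref{sec:2} describes the model and Section \ref{sec:3} the estimator. The results are stated in Section \ref{sec:4} and proved in Section \ref{sec:5}.

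\section{Model with manipulated quotes and assumptions\label{sec:2}}
On a filtered probability space $(\Omega^X,\mathcal F^X,(\mathcal F^X_t),\P^X)$ with a Brownian motion $W$, let
\begin{equation}\label{model}
X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad 0\le t\le1 .
\end{equation}
The genuine quotes are $Y_i=X_{i/n}+\epsilon_i$, $1\le i\le n$.

\begin{assumption}\label{as:X}
The processes $(a_t)$ and $(\sigma_t)$ are progressively measurable and locally bounded, and $\sigma_t\ge0$.
\end{assumption}

\begin{assumption}\label{as:F}
The errors $\epsilon_i\ge0$ are i.i.d.\ and independent of $\mathcal F^X$. Their distribution function $F$ has a non-increasing density $f$ on $[0,\infty)$, which is Lipschitz on some interval $[0,x_0]$. We write $\eta=f(0)$.
\end{assumption}

This is stronger than the condition $F(x)=\eta x(1+o(1))$ in \cite{B}. It holds for the uniform, exponential and Pareto examples given there. The statistician does not need to know $F$, and monotonicity is only used for the lower bounds.

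Let $(U_i)$ be i.i.d.\ uniform variables, independent of everything else, which serve for randomization. Put $\mathcal G_t=\mathcal F_t^X\vee\sigma(\epsilon_i,U_i: i\le nt)$. An \emph{$m$-manipulation} is a sequence $(\tilde Y_i)$ with values in $(-\infty,\infty]$ such that
\begin{equation}\label{manip}
\tilde Y_i\ \text{is $\mathcal G_{i/n}$-measurable},\qquad \#\{i:\tilde Y_i\ne Y_i\}\le m .
\end{equation}
Only $(\tilde Y_i)$ is observed. The manipulator may thus know the model, the estimator and the efficient price up to the present, but not the future. The value $\infty$ stands for a cancelled quote. We speak of \emph{cancellations only} if $\tilde Y_i\in\{Y_i,\infty\}$ for all $i$. The upper bound $m=m_n$ is known to the statistician.

\section{Construction of the estimator\label{sec:3}}
We treat integrated and spot volatility together. Take a window $I=[\tau_0,\tau_0+H]\subset[0,1]$, with integers $n\tau_0$ and $nH$. The target is
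\[
Q=H^{-1}\int_I\sigma_t^2\,dt .
\]
Set $L=\log n$ and $\delta=(m/(nH^{3/2}))^{1/2}$, which will be the order of the error. We work under the conditions
\begin{equation}\label{range}
\delta L^6\to0,\qquad m\delta L^{-6}\to\infty .
\end{equation}
For $H=1$ they mean that $n^{1/3}\log^4n\ll m\ll n/\log^{12}n$. With a constant $\vartheta>0$, define
\[
N=\lceil nH\delta^2L^{-2}\rceil,\quad h=\frac{N}{nH},\quad R=\lceil m\delta L\rceil,\quad v=\frac\vartheta\delta,\quad b=\delta L^2 .
\]
The powers of $L$ are chosen for convenience in the proofs. Note that $R/N\to0$.

Divide the quotes in the window into $K=\lfloor 1/h\rfloor$ consecutive blocks of $N$ quotes, numbered from $0$. Let $\tilde Y_{k,(l)}$ be the $l$th smallest of the values $H^{-1/2}\tilde Y_i$ in block $k$. In place of the local minimum we use
\begin{equation}\label{q}
\tilde q_k=\frac1R\sum_{l=R+1}^{2R}\tilde Y_{k,(l)} .
\end{equation}
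The follower starts after $J=2\lceil m/R\rceil+1$ blocks, at $\Pi_J=\med(\tilde q_0,\ldots,\tilde q_{J-1})$. For $J\le k<K$ it moves according to
\begin{equation}\label{follow}
s_k=\sgn(\tilde q_{k-1}-\Pi_k),\qquad \Pi_{k+1}=\Pi_k+vhs_k ,
\end{equation}
where $\sgn(0)=1$. Write $\bar\Pi_k=(\Pi_k+\Pi_{k+1})/2$ and $[x]_b=(x\wedge b)\vee(-b)$. Our estimator is
\begin{equation}\label{est}
\hat Q=2vh\sum_{k=J}^{K-1}s_k\,[\tilde q_k-\bar\Pi_k]_b .
\end{equation}

To see why this works, consider the idealized tracking error $dZ_t=\sigma\,dW_t-v\sgn(Z_t)\,dt$. Its invariant law is a Laplace distribution with $2v\,\E|Z|=\sigma^2$. Estimator \eqref{est} is the empirical version of this identity. The sign is taken from the previous block, so that the noise in $\tilde q_k$ averages out.

For confidence intervals, with $H=1$, we estimate $S=\int_0^1\sigma_t^6\,dt$ and $\eta$ by
\begin{equation}\label{aux}
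\hat S=\frac43v^3h\sum_{k=J}^{K-1}\big|[\tilde q_k-\bar\Pi_k]_b\big|^3,\qquad
\hat\eta=\frac{R}{N\med_k(\tilde Y_{k,(2R)}-\tilde Y_{k,(R)})},
\end{equation}
with the convention $\infty-\infty=0$.

\section{Asymptotic results\label{sec:4}}
Assumption \ref{as:F} is in force throughout. We first consider integrated volatility, so that $H=1$ and $\delta=\sqrt{m/n}$.

\begin{theorem}[Stable limit theorem under manipulation]\label{thm:clt}
Let $H=1$, and grant Assumption \ref{as:X} and \eqref{range}. For every sequence of $m$-manipulations,
\[
\sqrt{\frac nm}\,\big(\hat Q-Q\big)=M_n+\beta_n,\qquad |\beta_n|\le\frac{2\vartheta}{\eta},\qquad M_n\stackrel{st}{\longrightarrow}\mathcal N\Big(0,\frac{2S}{\vartheta^2}\Big),
\]
where the convergence is $\mathcal F^X$-stable. If no quote is altered, then $\beta_n=0$.
\end{theorem}

A faster follower has a smaller variance, but it is easier to mislead. The product of the bias bound and the standard deviation does not depend on $\vartheta$.

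\begin{proposition}[Confidence intervals]\label{prop:ci}
Under the conditions of Theorem \ref{thm:clt}, $\hat S\to S$ and $\hat\eta\to\eta$ in probability. If $S>0$ almost surely and $p\in(0,1)$, the interval with endpoints
\[
\hat Q\pm\sqrt{\frac mn}\,\bigg(\frac{2\vartheta}{\hat\eta}+\frac{(2\hat S)^{1/2}}{\vartheta}\,\Phi^{-1}(1-p/2)\bigg)
\]
misses $Q$ on each side with probability at most $p/2+o(1)$.
\end{proposition}

We now show that this trade-off cannot be improved. Fix a positive function $\sigma^0\in C^1[0,1]$, and numbers $\varrho_n\to0$ with $\varrho_n/\delta\to\infty$. Let $\mathcal P_n$ consist of all models \eqref{model} with $a=0$ and $\sup_t|\sigma_t-\sigma^0_t|\le\varrho_n$, combined with all $m$-manipulations. Following \cite{H}, define for $r>0$
\[
\mathcal R_n(r)=\inf_{T}\,\sup_{\P\in\mathcal P_n}\,\max\Big\{\P\big(T-Q>r\delta\big),\,\P\big(T-Q<-r\delta\big)\Big\}.
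\]
The infimum is over all estimators, including those which use $F$ and $\sigma^0$.

\begin{theorem}[Exact local minimax risk]\label{thm:exact}
Let $H=1$ and $S=\int_0^1(\sigma_t^0)^6\,dt$. Under \eqref{range},
\begin{equation}\label{exact}
\lim_{n\to\infty}\mathcal R_n(r)=\Phi\big(-\gamma(r)\big),\qquad\gamma(r)=\frac{\eta r^2}{8\sqrt{2S}},
\end{equation}
and $\hat Q$ with $\vartheta=\eta r/4$ attains the limit. Moreover:
\begin{enumerate}
\item[(a)] If $\mathcal P_n$ is restricted to the one-parameter family of volatilities $\sigma^0+x(\sigma^0)^5$, then $\liminf\mathcal R_n(r)\ge\Phi(-2\gamma(r)/\sqrt\pi)$.
\item[(b)] If $\mathcal P_n$ is restricted to cancellations only, then $\liminf\mathcal R_n(r)\ge\Phi(-2\gamma(r))$.
\end{enumerate}
All lower bounds hold whenever $m\to\infty$ and $m/n\to0$.
\end{theorem}

Hence, with the best $\vartheta$, the interval in Proposition \ref{prop:ci} has the smallest half-length which is possible for intervals of fixed length with these one-sided guarantees. By (a), even the knowledge that the volatility is constant could shorten it at most by the factor $(\pi/4)^{1/4}\approx0.94$. By (b), the rate $\sqrt{m/n}$ is forced without placing any quote below the efficient price.

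For spot volatility we use the regularity condition of \cite{B}. Given $\alpha\in(0,1]$ and $A,C_\sigma>0$, let $\mathcal P_n^\alpha$ consist of all models \eqref{model} with $|a_t|\le A$, $0\le\sigma_t\le A$ and
\begin{equation}\label{reg}
\E\big[(\sigma_t-\sigma_s)^2\big]\le C_\sigma|t-s|^{2\alpha},\qquad s,t\in[0,1],
\end{equation}
combined with all $m$-manipulations.

\begin{theorem}[Minimax rate for spot volatility]\label{thm:spot}
Fix $\tau\in(0,1)$ and put $\delta_\alpha=(m/n)^{2\alpha/(4\alpha+3)}$.
\begin{enumerate}
\item[(a)] If $m\to\infty$ and $m/n\to0$, there is $c>0$ such that
\[
\liminf_{n\to\infty}\,\inf_T\sup_{\P\in\mathcal P_n^\alpha}\P\big(|T-\sigma_\tau^2|>c\,\delta_\alpha\big)>0 .
\]
This remains true with cancellations only.
\item[(b)] Let $m\ge n^{2\alpha/(6\alpha+3)}\log^6n$ and $\delta_\alpha\log^6n\to0$. Compute $\hat Q$ on the window of length $H=\lceil n(m/n)^{2/(4\alpha+3)}\rceil/n$ which ends at $\lfloor n\tau\rfloor/n$. Then
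\[
\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\P\in\mathcal P_n^\alpha}\P\big(|\hat Q-\sigma_\tau^2|>C\delta_\alpha\big)=0 .
\]
\end{enumerate}
\end{theorem}

The rate $\delta_\alpha$ meets the rate $n^{-2\alpha/(6\alpha+3)}$ from \cite{B} at $m=n^{2\alpha/(6\alpha+3)}$, and $\sqrt{m/n}$ meets $n^{-1/3}$ at $m=n^{1/3}$. For smaller budgets one can tune $\hat Q$ to a slightly larger one, which gives the rates without manipulation up to a power of $\log n$. In both problems the critical number of quotes is therefore the reciprocal of the original rate. Local minima cannot attain the rates far beyond it. For $\alpha=1/2$, a budget of $n^{1/3}$ suffices to dictate every minimum in the estimator of \cite{B}, while $\hat Q$ still converges at rate $n^{-2/15}$.

\begin{remark}
We do not determine the logarithmic factors near and below the critical budgets, nor the constant for spot volatility. The upper bounds use that $X$ is continuous and that the manipulator cannot foresee the future. The lower bounds hold a fortiori without these restrictions.
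\end{remark}

\section{Proofs\label{sec:5}}
We replace $X$ by $t\mapsto H^{-1/2}X_{\tau_0+Ht}$, divide all quotes and errors by $H^{1/2}$, and keep the notation. The window becomes $[0,1]$ and contains $nH$ equidistant quotes. The errors have distribution function $F(\sqrt H\,\cdot)$, and $Q=\int_0^1\sigma_t^2\,dt$. Block $k$ covers $(t_k,t_{k+1}]$, where $t_k=kh$.

Up to and including Step 2 in Section \ref{sec:53}, we assume $|a_t|,\sigma_t\le A$ and \eqref{range}. The price process, the window and the manipulation may otherwise depend on $n$ arbitrarily. Constants $C$ depend only on $A$, $F$ and $\vartheta$, and $n$ is sufficiently large.

\subsection{Local order statistics under manipulation}
Define $Y_{k,(l)}$ and $q_k$ as in \eqref{q}, but from the genuine quotes. Let $d_k=|\tilde q_k-q_k|$, and let $\bar X_k$ be the mean of $X$ over the $N$ observation times in block $k$. With $w=R/(\eta\sqrt HN)$, we have
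\begin{equation}\label{orders}
h\sim\delta^2L^{-2},\qquad w\sim\frac{\delta L^3}{\eta},\qquad \frac{hw}{R}=\frac{\delta^2}{\eta m},\qquad t_J\le C\delta L^{-3}.
\end{equation}

\begin{lem}\label{lem:os}
There are deterministic numbers $\mu=\mu_n$ and $\rho=o(\delta)$, with $\rho\ge vh$, and events $\Omega_n$ with $\P(\Omega_n)\to1$, on which the following statements hold for all $k$.
\begin{enumerate}
\item[(i)] $|X_t-X_s|\le C\sqrt{L(|t-s|+h)}$ for all $s,t\in[0,1]$.
\item[(ii)] $|Y_{k,(l)}-X_t-lw/R|\le\rho$ and $|q_k-X_t-\mu|\le\rho$ for $l\le3R$ and $t\in[t_k,t_{k+2}\wedge1]$.
\item[(iii)] $h\sum_k(d_k\wedge w)\le(1+o(1))\,\delta^2/\eta$.
\item[(iv)] $|q_k-\bar X_k-\mu-e_k|\le ChL$.
\end{enumerate}
Here $e_k$ is a function of the path of $X$ and of the errors in block $k$, with $\E[e_k|\mathcal F^X]=0$ and $\E[e_k^2]\le\delta^2$.
\end{lem}

\begin{proof}
The exponential inequality for continuous martingales and a union bound over pairs of block endpoints show that (i) holds with probability tending to one.

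Write the errors in a block as $H^{-1/2}F^{-1}(V_i)$, with i.i.d.\ uniform $V_i$. Since $R\ge L$, Bernstein's inequality gives $|V_{(l)}-l/N|\le C\sqrt{RL}/N$ for all $l\le3R$, outside an event of probability $n^{-2}$. As $F^{-1}(x)=x/\eta+O(x^2)$, the ordered errors then satisfy
\begin{equation}\label{conc}
\max_{l\le 3R}|\epsilon_{k,(l)}-lw/R|\le C\big(w\sqrt{L/R}+w^2\big)\le C\delta\big(L^3(m\delta)^{-1/2}+\delta L^6\big)=o(\delta).
\end{equation}
Let $\Omega_n$ be the event that (i) holds and that \eqref{conc} holds for all blocks. On $\Omega_n$, the oscillation of $X$ over two adjacent blocks is at most $\omega=C\sqrt{hL}=o(\delta)$. This gives the first bound in (ii).

Suppose that $j\le R$ quotes are altered in block $k$. Then $Y_{k,(l-j)}\le\tilde Y_{k,(l)}\le Y_{k,(l+j)}$ for $R<l\le2R$. Summing over $l$, we see that $Rd_k$ is bounded by a sum of $j$ differences $Y_{k,(l+R)}-Y_{k,(l)}$ with $l\le 2R$. Hence $d_k\le j(w+2\rho)/R$ on $\Omega_n$. If $j>R$, the same bound holds trivially for $d_k\wedge w$. Summation over $k$ and \eqref{orders} give (iii).

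For (iv), let $\mathcal N_k(y)$ be the number of genuine quotes in block $k$ which do not exceed $\bar X_k+y$. Put $\chi(j)=R^{-1}\#\{l:R<l\le2R,\ l>j\}$ and
\[
q_k^*=\frac w2+\int_{w/2}^{3w}\chi\big(\mathcal N_k(y)\big)\,dy .
\]
This is the average of $Y_{k,(l)}-\bar X_k$, $R<l\le2R$, after projection onto $[w/2,3w]$. Thus $q_k^*=q_k-\bar X_k$ on $\Omega_n$.

Condition on $\mathcal F^X$, and suppose that the oscillation of $X$ on block $k$ is at most $\omega$. Let $x_1,\dots,x_N$ be the values of $X-\bar X_k$ at the observation times. Then $\mathcal N_k(y)$ is a sum of independent Bernoulli variables with parameters $p_i=F(\sqrt H(y-x_i))$, and all arguments of $F$ lie in $(0,x_0)$. Since $\sum x_i=0$ and $f$ is Lipschitz, the mean $\bar p$ of the $p_i$ lies between the two values $F(\sqrt H(y\pm C\omega^2))$. By the theorem of Ehm \cite{E}, the total variation distance between the law of such a sum and $\mathrm{Bin}(N,\bar p)$ is at most
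\[
\frac{\sum_i(p_i-\bar p)^2}{N\bar p(1-\bar p)}\le \frac{C\omega^2}{w}.
\]
The function $\Lambda(y)=\E\chi(\mathrm{Bin}(N,F(\sqrt Hy)))$ is monotone with values in $[0,1]$. A shift of its argument by $C\omega^2$ changes its integral over $[w/2,3w]$ by at most $C\omega^2$. Consequently,
\[
\big|\E[q_k^*|\mathcal F^X]-\mu\big|\le C\omega^2,\qquad\text{where }\mu=\frac w2+\int_{w/2}^{3w}\Lambda(y)\,dy .
\]
Set $e_k=q_k^*-\E[q_k^*|\mathcal F^X]$ if the oscillation is at most $\omega$, and $e_k=0$ otherwise. This gives (iv). In the first case, \eqref{conc} shows that $q_k^*\in[0,3w]$ is within $o(\delta)$ of $(3R+1)w/(2R)$ with conditional probability at least $1-n^{-2}$. Therefore $\E[e_k^2]=o(\delta^2)$ and $\mu=(3R+1)w/(2R)+o(\delta)$. The latter yields the second bound in (ii).
\end{proof}

\subsection{Stability of the follower}
Let $\Pi(t)$ interpolate the points $(t_k,\Pi_k)$ linearly, and let $s(t)=s_k$ on $(t_k,t_{k+1}]$. For $t\in[t_J,t_K]$ define
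\[
Z_t=X_t+\mu-\Pi(t),\qquad z_t=Z_t/\delta,\qquad \psi_t=[z_t]_{L^2}=[Z_t]_b/\delta .
\]
Outside this interval put $s=z=\psi=0$. By \eqref{manip}, these processes are adapted to $(\mathcal G_t)$. Let $\mathcal W$ be the set of times in $(t_J,t_K]$ with $s(t)\ne\sgn(Z_t)$.

\begin{lem}\label{lem:fol}
On $\Omega_n$ we have $\sup_t|Z_t|\le CL^{-3}$, the set $\{t:|Z_t|>b/3\}$ has Lebesgue measure at most $C\delta L^{-2}$, and $\int_{\mathcal W}|\psi_t|^j\,dt=o(1)$ for $j=1,2,3$.
\end{lem}

\begin{proof}
Lemma \ref{lem:os}(ii) and \eqref{follow} show that
\begin{equation}\label{wrong}
|Z_t|\le d_{k-1}+2\rho\qquad\text{for }t\in\mathcal W\cap(t_k,t_{k+1}].
\end{equation}
With Lemma \ref{lem:os}(iii), this gives the last claim:
\[
\int_{\mathcal W}|\psi_t|^j\,dt\le C(\rho/\delta)^j+CL^{2j-2}\delta^{-1}h\sum_k(d_k\wedge b)\le o(1)+C\delta L^4 .
\]

More than half of the first $J$ blocks contain at most $R$ altered quotes, and for them $d_k\le2w$. Hence $|Z_{t_J}|\le C(w+\sqrt{Lt_J})\le C\sqrt\delta$.

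Fix $y\in\{b/6,w\}$. Call the times in $(t_k,t_{k+1}]$ spoiled if $d_{k-1}>y/2$. Their total measure is at most $C\delta^2/y$, by Lemma \ref{lem:os}(iii). At an unspoiled time with $|Z_t|>y$, the follower moves in the right direction, by \eqref{wrong}. Lemma \ref{lem:os}(i) implies that $|X_t-X_{t'}|\le v|t-t'|/2+C_1\delta L$ for some constant $C_1$. Let $(t',t'')$ be a maximal interval on which $|Z|>y$, and let $T'$ be the measure of the spoiled times in it. For $t\in[t',t'']$ we obtain
\begin{equation}\label{exc}
y\le|Z_t|\le|Z_{t'}|+C_1\delta L-\frac v2(t-t')+2vT' .
\end{equation}
Here $|Z_{t'}|=y$, unless $t'=t_J$. Taking $y=w$ gives
\[
\sup_t|Z_t|\le C\big(\sqrt\delta+w+\delta/w\big)\le CL^{-3}.
\]

Now take $y=b/6$. By \eqref{exc}, an interval starting at $t_J$ has length at most $4T'+C\delta^{3/2}$. If $|Z|$ exceeds $2y$ on any other interval, then $2vT'\ge y-C_1\delta L\ge C_1\delta L$. Its length is then at most $8T'$, by \eqref{exc} with $t=t''$. Summing over the intervals gives the bound $C\delta^2/b+C\delta^{3/2}\le C\delta L^{-2}$.
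\end{proof}

\subsection{Asymptotics of the estimator\label{sec:53}}
\subsubsection{Proof of Theorem \ref{thm:clt}}
Let $\varphi$ be bounded, Lipschitz and piecewise $C^1$. Since $dz_t=\delta^{-1}dX_t-\vartheta\delta^{-2}s(t)\,dt$, It\^o's formula for a primitive of $\varphi$ gives, for $t\in[t_J,t_K]$,
\begin{equation}\label{ito}
\int_{t_J}^t\Big(\vartheta s(u)\varphi(z_u)-\frac{\sigma_u^2}{2}\varphi'(z_u)\Big)du=\delta\int_{t_J}^t\varphi(z_u)\,dX_u-\delta^2\int_{z_{t_J}}^{z_t}\varphi(x)\,dx .
\end{equation}
By Lemma \ref{lem:fol}, the last term is at most $C\delta L^{-3}\|\varphi\|_\infty$ in absolute value on $\Omega_n$. The whole right-hand side is $O_\P(\delta\|\varphi\|_\infty)$.

\medskip\noindent{\bf Step 1}\\
We prove the expansion
\begin{equation}\label{expansion}
\delta^{-1}(\hat Q-Q)=2\int_0^1\psi_t\,dX_t+\beta_n+o_\P(1),\qquad|\beta_n|\le2\vartheta/\eta .
\end{equation}
Define $Q'$ as in \eqref{est}, with the same $s_k$ and $\bar\Pi_k$, but with $q_k$ in place of $\tilde q_k$ inside the brackets. As $2b\le w$, Lemma \ref{lem:os}(iii) yields on $\Omega_n$ that
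\[
|\hat Q-Q'|\le2vh\sum_k(d_k\wedge2b)\le(1+o(1))\frac{2\vartheta}{\eta}\,\delta .
\]
We set $\beta_n=[(\hat Q-Q')/\delta]_{2\vartheta/\eta}$.

Next we compare $Q'$ with $Q''=2v\int_{t_J}^{t_K}s(t)[Z_t]_b\,dt$. On $\Omega_n$ we have $|q_k-\bar\Pi_k-Z_t|\le2\rho$ for $t\in[t_k,t_{k+1}]$. The blocks with $|Z_{t_k}|>b/2$ thus lie in $\{|Z|>b/3\}$, and they contribute at most $Cv\rho\delta L^{-2}=o(\delta)$ to $Q'-Q''$. On the other blocks no truncation occurs. With the $\mathcal G_{t_k}$-measurable factors $\iota_k=s_k\1\{|Z_{t_k}|\le b/2\}$, Lemma \ref{lem:os}(iv) shows that they contribute
\[
2vh\sum_k\iota_ke_k+2v\sum_k\iota_k\Big(h\bar X_k-\int_{t_k}^{t_{k+1}}X_t\,dt\Big)+O(vhL).
\]
The last term is $O(\delta/L)$. The summands of the first term are orthogonal, because the errors in block $k$ are independent of $\mathcal F^X\vee\mathcal G_{t_k}$. Its second moment is therefore at most $4\vartheta^2h=o(\delta^2)$. In the second term, the bracket is the $dX$-integral over the block of a deterministic function bounded by $1/(nH)$. This term is $O_\P(v/(nH))=O_\P(\delta/m)$. Hence $Q'-Q''=o_\P(\delta)$.

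Finally, \eqref{ito} with $\varphi=[\,\cdot\,]_{L^2}$ gives
\[
Q''=\int_{t_J}^{t_K}\sigma_t^2\1\{|Z_t|<b\}\,dt+2\delta\int_0^1\psi_t\,dX_t+O_\P(\delta/L).
\]
The first integral is $Q+o_\P(\delta)$, by \eqref{orders} and Lemma \ref{lem:fol}. This proves \eqref{expansion}.

\medskip\noindent{\bf Step 2}\\
We determine time averages of the tracking error. Write $g^n\simeq\tilde g^n$ if $\int_0^t(g^n_u-\tilde g^n_u)\,du\to0$ in probability for every $t$. Apply \eqref{ito} with $\varphi(z_t)$ equal to $\psi_t$, $\psi_t|\psi_t|$, $\psi_t^3$, $|\psi_t|$ and $1$. The right-hand sides are $O_\P(\delta L^6)=o_\P(1)$. By Lemma \ref{lem:fol}, we may replace $s$ by $\sgn(z)$ in the first four cases. Ignoring the truncation in $\varphi'$ costs $O_\P(\delta L^2)$. We obtain
\begin{gather}
\vartheta|\psi|\simeq\tfrac12\sigma^2,\qquad\vartheta\psi^2\simeq\sigma^2|\psi|,\qquad\vartheta|\psi|^3\simeq\tfrac32\sigma^2\psi^2,\label{even}\\
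\vartheta\psi\simeq\tfrac12\sigma^2\sgn(z),\qquad s\simeq0 .\label{odd}
\end{gather}
Used one after the other, the relations \eqref{even} show that $\int_0^1|\psi_t|^3dt=O_\P(1)$. In particular, $\int_0^1\psi_t\,dX_t=O_\P(1)$, and
\begin{equation}\label{tight}
\hat Q-Q=O_\P(\delta)
\end{equation}
along every sequence of models with $|a_t|,\sigma_t\le A$.

For fixed $x>0$, \eqref{ito} with $\varphi=[\,\cdot\,]_x$ gives $\int\sigma_t^2\1\{|z_t|<x\}\,dt\le2\vartheta x+o_\P(1)$. By Lemma \ref{lem:fol}, the measure of $\mathcal W\cap\{|z|\ge x\}$ tends to zero in probability. Thus $\int_{\mathcal W}\sigma_t^2\,dt\to0$ in probability, and \eqref{odd} implies
\begin{equation}\label{odd2}
\vartheta\psi\simeq\tfrac12\sigma^2s .
\end{equation}

\medskip\noindent{\bf Step 3}\\
Now let $H=1$ and let $X$ be fixed. By localization we may assume that $a$ and $\sigma$ are bounded, where the manipulation is discontinued at the localizing time. Suppose that $g^n\simeq0$ and $\int_0^1|g^n_t|^{3/2}dt=O_\P(1)$. Then $g^n\phi\simeq0$ for every fixed bounded measurable process $\phi$. This follows from H\"older's inequality, after approximating $\phi$ in $L^3(dt\otimes\P)$ by step processes on deterministic partitions. Applying this to \eqref{even}, \eqref{odd} and \eqref{odd2}, we find
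\begin{equation}\label{limits}
\psi a\simeq0,\qquad\psi\sigma\simeq0,\qquad\psi^2\sigma^2\simeq\frac{\sigma^6}{2\vartheta^2},\qquad|\psi|^3\simeq\frac{3\sigma^6}{4\vartheta^3}.
\end{equation}
By H\"older's inequality, the second convergence is uniform in $t$.

We use the following case of Theorem IX.7.3 in \cite{JS}. If $\phi^n$ are progressively measurable, with $\sup_t|\int_0^t\phi^n_u\,du|\to0$ and $\int_0^t(\phi^n_u)^2du\to\int_0^tV_u\,du$ in probability for all $t$, then $\int_0^1\phi^n_t\,dW_t$ converges stably to $\mathcal N(0,\int_0^1V_t\,dt)$. To have one filtration for all $n$, take the variables $(\epsilon_i,U_i)$ independent for different $n$, and reveal each at its observation time. Then $W$ remains a Brownian motion. With $\phi^n=2\psi\sigma$, the theorem follows from \eqref{expansion} and \eqref{limits}.\qed

\subsubsection{Proof of Proposition \ref{prop:ci}}
On $\Omega_n$, the step function with values $[\tilde q_k-\bar\Pi_k]_b/\delta$ differs from $\psi$ on block $k$ by at most $(2\rho+d_k\wedge2b)/\delta$. By Lemma \ref{lem:os}(iii), the cube of their $L^3$ distance is at most $o(1)+C\delta L^4$. The last relation in \eqref{limits} now gives $\hat S\to S$.

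At most $mL/R\le1/\delta=o(K)$ blocks contain more than $R/L$ altered quotes. On all other blocks, Lemma \ref{lem:os}(ii) gives $\tilde Y_{k,(2R)}-\tilde Y_{k,(R)}=w(1+o(1))$, uniformly in $k$. Hence $\hat\eta\to\eta$. The coverage statement follows from the stable convergence in Theorem \ref{thm:clt}.\qed

\subsubsection{Upper bounds in Theorems \ref{thm:exact} and \ref{thm:spot}}
Take any sequence of elements of $\mathcal P_n$. Steps 1 and 2 apply. Since $\sigma\to\sigma^0$ uniformly, we may replace $\sigma$ by $\sigma^0$ in \eqref{even}. As in Step 3, $4\int_0^1\psi_t^2\sigma_t^2\,dt$ converges in probability to the constant $2S/\vartheta^2$. The martingale central limit theorem and \eqref{expansion} give, for both signs,
\[
\limsup_{n\to\infty}\P\big(\pm(\hat Q-Q)>r\delta\big)\le\Phi\Big(-\frac{\vartheta(r-2\vartheta/\eta)}{\sqrt{2S}}\Big).
\]
For $\vartheta=\eta r/4$, the right-hand side equals $\Phi(-\gamma(r))$.

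In Theorem \ref{thm:spot}(b) we have $\delta\sim H^\alpha\sim\delta_\alpha$. Since $m\delta_\alpha=(m\,n^{-2\alpha/(6\alpha+3)})^{(6\alpha+3)/(4\alpha+3)}$, condition \eqref{range} holds. By \eqref{reg}, $\E|Q-\sigma_\tau^2|\le2AC_\sigma^{1/2}(2H)^\alpha$. The claim follows from \eqref{tight}.\qed

\subsection{Least favourable manipulations}
We construct two martingales with different volatilities which stay close to a common path. The manipulator then makes this path appear to be the boundary of the quotes.

Let $g(x)=\sgn(x)$ or $g(x)=x$. The diffusion with generator $\frac12\partial_x^2-g\,\partial_x$ is ergodic. Its invariant law has density $e^{-2|x|}$ in the first case and is $\mathcal N(0,1/2)$ in the second. We denote expectations under this law by $\langle\cdot\rangle$. Let $G$ be a function whose derivative is bounded, Lipschitz and piecewise $C^1$, and put $u=gG'-G''/2$. We continue to work on the rescaled window.

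\begin{lem}\label{lem:low}
Let $m\to\infty$ and $\delta\to0$. Let $\sigma^0>0$, $\ell>0$ and $\kappa\ge0$ be fixed functions in $C^1[0,1]$ with
\begin{equation}\label{budget}
\eta\,\langle|G|\rangle\int_0^1\kappa_t\,dt<1 .
\end{equation}
Then there are two models $\P^\pm$ without drift, each with an $m$-manipulation, which have the following properties. Their volatilities are $\sigma_t^\pm=\sigma_t^0\pm\delta\kappa_t\ell_tG'(\zeta_t)$ for some process $\zeta$. Under $\P^\pm$,
\begin{equation}\label{sep}
Q=\int_0^1(\sigma_t^0)^2dt\pm2\delta\,\langle G'\rangle\int_0^1\sigma_t^0\kappa_t\ell_t\,dt+o_\P(\delta).
\end{equation}
All events $E_n$ which are determined by the observed quotes satisfy
\begin{equation}\label{test}
\liminf_{n\to\infty}\big(\P^-(E_n)+\P^+(E_n^c)\big)\ge2\Phi(-\gamma),\qquad\gamma^2=\langle u^2\rangle\int_0^1\frac{\kappa_t^2\ell_t^4}{(\sigma_t^0)^2}\,dt .
\end{equation}
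If the left-hand side of \eqref{budget} is smaller than $1/2$, cancellations suffice.
\end{lem}

\begin{proof}
Under a reference measure $\P^0$, let $B$ be a Brownian motion and let
\[
d\zeta_t=-\delta^{-2}\ell_t^2g(\zeta_t)\,dt+\delta^{-1}\ell_t\,dB_t ,
\]
started in the invariant law. This is the stationary diffusion run at the deterministic speed $\delta^{-2}\ell_t^2$. By the ergodic theorem,
\begin{equation}\label{erg}
\int_0^1\phi_t\,\varphi(\zeta_t)\,dt\to\langle\varphi\rangle\int_0^1\phi_t\,dt\quad\text{in }L^1(\P^0),
\end{equation}
for every continuous deterministic $\phi$ and every $\varphi$ with $\langle|\varphi|\rangle<\infty$. Define
\[
X^0_t=\int_0^t\sigma_s^0\,dB_s,\qquad X_t^\pm=X_t^0\pm\delta^2\kappa_tG(\zeta_t).
\]
It\^o's formula gives $dX_t^\pm=\sigma_t^\pm(dB_t-\theta_t^\pm dt)$, where
\[
\theta_t^\pm=\pm\frac{\kappa_t\ell_t^2u(\zeta_t)-\delta^2\kappa_t'G(\zeta_t)}{\sigma_t^\pm}.
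\]
For large $n$, the denominators are bounded away from zero, and $\theta^\pm$ grows at most linearly in $\zeta$. For fixed $n$ and given $\zeta_0$, the supremum of $|\zeta|$ has Gaussian tails. Novikov's condition therefore holds on short intervals, conditionally on $\zeta_0$. So
\[
D^\pm=\exp\Big(\int_0^1\theta_t^\pm dB_t-\frac12\int_0^1(\theta_t^\pm)^2dt\Big)
\]
are probability densities. Under $\P^\pm=D^\pm\cdot\P^0$, the process $X^\pm$ has volatility $\sigma^\pm$ and no drift. We take it as the efficient price.

Put $\theta_t=\kappa_t\ell_t^2u(\zeta_t)/\sigma_t^0$. Then $\int_0^1(\theta_t^\pm\mp\theta_t)^2dt\to0$ and $\int_0^1\theta_t^2dt\to\gamma^2$ in $L^1(\P^0)$. Thus $(D^+,D^-)$ converges in law under $\P^0$ to $(e^{\gamma\xi-\gamma^2/2},e^{-\gamma\xi-\gamma^2/2})$, with $\xi$ standard normal. By Le Cam's first lemma, $\P^\pm$ is contiguous to $\P^0$, and \eqref{sep} follows from \eqref{erg}. Fatou's lemma gives
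\begin{equation}\label{affinity}
\liminf_{n\to\infty}\E^0[D^+\wedge D^-]\ge2\Phi(-\gamma).
\end{equation}

We turn to the quotes. Let $p_i^0$ and $p_i^\pm$ be the noise density shifted by the values of $X^0$ and $X^\pm$ at the $i$th observation time. Under $\P^\pm$, the manipulator keeps $Y_i$ with probability $1\wedge(p_i^0/p_i^\pm)(Y_i)$. Otherwise the quote is replaced by a draw from the normalized density $(p_i^0-p_i^\pm)_+$. This rule is non-anticipating. Given $(B,\zeta)$, the resulting quotes are independent with densities $p_i^0$, under both measures. Every test based on them is hence a randomized test based on $(B,\zeta)$, and \eqref{affinity} implies \eqref{test}.

It remains to check the budget. Since $f$ is non-increasing, the total variation distance between $f$ and its shift by $x$ is $F(|x|)\le\eta|x|$. As $nH^{3/2}\delta^2=m$, the conditional mean of the number of alterations is at most
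\[
\frac{m\eta}{nH}\sum_{i=1}^{nH}\kappa_{i/(nH)}\big|G(\zeta_{i/(nH)})\big|=m\Big(\eta\,\langle|G|\rangle\int_0^1\kappa_t\,dt+o_\P(1)\Big).
\]
Here we used \eqref{erg} and contiguity. The sum may be replaced by the integral because $G$ is Lipschitz and the mesh is $O(1/m)$ on the time scale of the diffusion. By \eqref{budget} and Chebyshev's inequality, fewer than $m$ quotes are altered with probability tending to one. Stopping the rule after $m$ alterations gives an $m$-manipulation and changes all probabilities by $o(1)$.

For cancellations only, keep $Y_i$ with probability $((p_i^+\wedge p_i^-)/p_i^\pm)(Y_i)$ and cancel it otherwise. The conditional law of the observations is again the same under both measures. The relevant shift is now $X^+-X^-$, which doubles the bound on the number of alterations.
\end{proof}

\subsubsection{Lower bounds in Theorem \ref{thm:exact}}
Apply Lemma \ref{lem:low} with $H=1$, $\kappa=c\,(\sigma^0)^6$ and $\ell=\lambda/\sigma^0$, where $\langle G'\rangle>0$ and the constants $c,\lambda>0$ satisfy
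\begin{equation}\label{choice}
\eta cS\langle|G|\rangle<1,\qquad2c\lambda S\langle G'\rangle>r .
\end{equation}
Then $\gamma=c\lambda^2(S\langle u^2\rangle)^{1/2}$, and both models belong to $\mathcal P_n$ for large $n$. For an estimator $T$, let $E_n=\{T>\int_0^1(\sigma_t^0)^2dt\}$. By \eqref{sep},
\[
\P^-(E_n)\le\P^-(T-Q>r\delta)+o(1),\qquad\P^+(E_n^c)\le\P^+(T-Q<-r\delta)+o(1).
\]
Hence $\liminf\mathcal R_n(r)\ge\Phi(-\gamma)$. Letting both inequalities in \eqref{choice} approach equality yields
\begin{equation}\label{general}
\liminf_{n\to\infty}\mathcal R_n(r)\ge\Phi\bigg(-\frac{\eta r^2}{4\sqrt S}\cdot\frac{\langle|G|\rangle\,\langle u^2\rangle^{1/2}}{\langle G'\rangle^2}\bigg).
\end{equation}

Choose $g=\sgn$, $G(0)=0$ and $G'(x)=(|x|\wedge y)+1/2$, with $y>0$. For $|x|<y$ we then have $G(x)=(x|x|+x)/2$ and $u(x)=x$. The invariant law satisfies $\langle|x|\rangle=\langle x^2\rangle=1/2$. As $y\to\infty$, dominated convergence gives
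\[
\langle G'\rangle\to1,\qquad\langle|G|\rangle\to\tfrac12,\qquad\langle u^2\rangle\to\tfrac12 .
\]
The last fraction in \eqref{general} tends to $1/(2\sqrt2)$, which completes the proof of \eqref{exact}. For cancellations only, the first bound in \eqref{choice} becomes $1/2$. This doubles the argument of $\Phi$ and proves (b).

For (a), choose $g(x)=G(x)=x$. Then $\sigma^\pm=\sigma^0\pm\delta c\lambda(\sigma^0)^5$, and the last fraction in \eqref{general} equals $1/\sqrt{2\pi}$.\qed

\subsubsection{Lower bound in Theorem \ref{thm:spot}}
Take $H$ as in Theorem \ref{thm:spot}(b), and a window whose midpoint is within $1/n$ of $\tau$. Then $\delta\sim H^\alpha\sim\delta_\alpha$. Apply Lemma \ref{lem:low} with $g(x)=G(x)=x$, $\sigma^0=A/2$ and a constant $\ell$. Let $\kappa$ have compact support in $(0,1)$, with $\kappa_{1/2}>0$, and let it be so small that cancellations suffice.

Outside the window, continue $B$ by independent Brownian increments, put $X^\pm=X^0$, and leave the quotes untouched. The densities $D^\pm$ are unchanged, and the additional quotes have the same conditional law under both measures. So \eqref{test} holds for the full sample.

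The two volatilities are deterministic. In the original time they satisfy
\[
|\sigma_t^\pm-\sigma_s^\pm|\le\delta\ell\|\kappa'\|_\infty\Big(\frac{|t-s|}{H}\wedge1\Big)\le2\ell\|\kappa'\|_\infty|t-s|^\alpha .
\]
For small $\ell$ and large $n$, both models therefore belong to $\mathcal P_n^\alpha$. Their values of $\sigma_\tau^2$ differ by $(2A\ell\kappa_{1/2}+o(1))\delta_\alpha$. Fix $c\in(0,A\ell\kappa_{1/2})$, and apply \eqref{test} to the event that $T$ exceeds the midpoint of these two values. In one of the two models, $T$ then errs by more than $c\,\delta_\alpha$ with probability at least $\Phi(-\gamma)-o(1)$.\qed

\begin{thebibliography}{99}
\bibitem{BSW} V.\,E. Bene\v{s}, L.\,A. Shepp, H.\,S. Witsenhausen, Some solvable stochastic control problems, Stochastics 4 (1980) 39--83.
\bibitem{B} M. Bibinger, Inference on the intraday spot volatility from high-frequency order prices with irregular microstructure noise, J. Appl. Probab. 61 (2024) 858--885. arXiv:2301.01965.
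\bibitem{BGJ} M. Bibinger, A. Gr\"uber, M. Jirak, Asset-specific limit order microstructure noise: Parameter estimation and empirical evidence, arXiv:2608.05838 (2026).
\bibitem{BHR} M. Bibinger, N. Hautsch, A. Ristig, Jump detection in high-frequency order prices, J. Econometrics 253 (2026) 106133.
\bibitem{BJR} M. Bibinger, M. Jirak, M. Rei{\ss}, Volatility estimation under one-sided errors with applications to limit order books, Ann. Appl. Probab. 26 (2016) 2754--2790.
\bibitem{COP} K. Christensen, R. Oomen, M. Podolskij, Realised quantile-based estimation of the integrated variance, J. Econometrics 159 (2010) 74--98.
\bibitem{DK} I. Diakonikolas, D.\,M. Kane, Algorithmic High-Dimensional Robust Statistics, Cambridge University Press, 2023.
\bibitem{E} W. Ehm, Binomial approximation to the Poisson binomial distribution, Statist. Probab. Lett. 11 (1991) 7--16.
\bibitem{GJ} A. Gloter, J. Jacod, Diffusions with measurement errors. I. Local asymptotic normality, ESAIM Probab. Stat. 5 (2001) 225--242.
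\bibitem{H} P.\,J. Huber, Robust confidence limits, Z. Wahrscheinlichkeitstheorie verw. Gebiete 10 (1968) 269--278.
\bibitem{JS} J. Jacod, A.\,N. Shiryaev, Limit Theorems for Stochastic Processes, 2nd ed., Springer, 2003.
\bibitem{K} S. Kusuoka, Limit theorem on option replication cost with transaction costs, Ann. Appl. Probab. 5 (1995) 198--221.
\bibitem{MZ} P.\,A. Mykland, L. Zhang, Between data cleaning and inference: Pre-averaging and robust estimators of the efficient price, J. Econometrics 194 (2016) 242--262.
\end{thebibliography}
\end{document}
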